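# A Global Error Bound for Robust PCA by Trimmed Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Yang solve robust PCA by minimizing a trimmed sum of squares over all matrices of rank $r$, with no incoherence constraint on the estimate. Their theory covers a neighborhood of the true matrix $L^*$. This work asks whether a small objective value, attained anywhere on the manifold, implies a good estimate. We prove that it does: the trimmed residual of every matrix $L$ of rank at most $r$ is at least a constant times $\min\{\|L-L^*\|_F,\sigma_r(L^*)\}$. The bound holds up to the corruption level at which uniqueness fails, and its constant does not depend on the dimensions, the rank or the condition number. When entries are observed with probability $p$, it holds with $\sqrt p\,\sigma_r(L^*)$ in place of $\sigma_r(L^*)$, and this loss is necessary. We also locate the level at which spurious stationary points appear and prove that global minimizers are stable under noise. The main tool is an Eckart–Young inequality for sparse perturbations of unbounded size.

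## 1 Introduction

Data matrices in imaging, recommendation and genetics are often of low rank apart from a few grossly wrong entries. Robust PCA [4, 6] models such data as $Y=L^*+S^*\in\mathbb R^{n_1\times n_2}$, where $L^*$ has rank $r$ and $S^*$ is sparse, and asks for $L^*$. If $L^*$ is $\mu$-incoherent, a fraction of order $1/(\mu r)$ of each row and column may be corrupted arbitrarily. This level is reached by convex relaxation [11] and by alternating projections [17].

Faster methods optimize a nonconvex objective over low-rank matrices. Most of them force the estimate to be incoherent, by projecting the iterates [2, 22, 25] or by adding a penalty [8]. The statistical theory similarly bounds the entries of the estimate [1, 16]. Without some such restriction the problem can be ill posed. The infimum in low-rank approximation with missing entries need not be attained [9], and a convergent sequence of low-rank plus sparse matrices can have both components diverge [20]. The remedy in [21] is again to constrain the incoherence of the estimate.

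The method of Zhang and Yang [26] has no such constraint. It discards the residuals that are among the largest in both their row and their column, and minimizes the sum of squares of the others over the whole manifold of rank-$r$ matrices. Their analysis applies near $L^*$, where $L-L^*$ is almost a tangent vector. On real data, they compare algorithms by objective value, expecting that a smaller value means a better estimate. Is this expectation justified away from $L^*$? The difficulty is that a candidate $L$ may hide arbitrarily large values in the discarded entries, and it has some control over which entries are discarded.

The main contribution of this work is a positive answer, in the form of an error bound valid for every matrix of rank at most $r$. Incoherence of the truth is enough, and nothing is required of the estimate. To our knowledge, no such bound was available for general rank, even for matrix completion without outliers. The corruption threshold in the bound is exact. The objective value above which the bound stops being informative is optimal up to a constant, for both full and partial observations.

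Section 2 collects background and Section 3 defines the objective. Section 4 states the results and compares them with earlier work. Section 5 gives examples of sharpness, and Section 6 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 The manifold of low-rank matrices

Write $n=\max(n_1,n_2)\ge2$ and $m=\min(n_1,n_2)$. The operator norm is $\|\cdot\|$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $P_\Omega$ sets the entries outside $\Omega$ to zero. The letter $C$ denotes absolute constants.

Let $L^*=U\Sigma V^T$ be a compact SVD and put $\sigma_k^*=\sigma_k(L^*)$. The rows of $U$ and $V$ are $u_i^T$ and $v_j^T$. The tangent space at $L^*$ is $T_{L^*}=\{UX_1^T+X_2V^T\}$. If $\operatorname{rank}L\le r$ and $\Delta=L-L^*$ satisfies $\|\Delta\|_F\le\sigma_r^*/2$, then

$$\|\Delta-P_{T_{L^*}}\Delta\|_F\le\|\Delta\|_F^2/\sigma_r^*.\tag{1}$$

This standard estimate holds because, in singular bases of $L^*$, the rank condition forces $\Delta_{22}=\Delta_{21}(\Sigma+\Delta_{11})^{-1}\Delta_{12}$.

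### 2.2 Capped singular values

For $t>0$ define

$$|X|_t^2=\sum_j\frac{t^2\sigma_j(X)^2}{t^2+\sigma_j(X)^2}.$$

This is the squared Frobenius norm with each singular value smoothly capped at $t$. We use three properties:

$$|X|_t^2\ge\tfrac12\sum_j\min\{\sigma_j(X),t\}^2,\qquad |X|_t^2\ge\frac{t^2\|X\|_F^2}{t^2+\|X\|_F^2},\qquad |X+X'|_t\le|X|_t+\|X'\|_F.\tag{2}$$

The first two follow term by term. The third follows from Mirsky's inequality $\sum_j(\sigma_j(X+X')-\sigma_j(X))^2\le\|X'\|_F^2$, since $x\mapsto tx/\sqrt{t^2+x^2}$ is 1-Lipschitz.

## 3 The trimmed objective

Let $\mathcal S_\gamma$ be the set of matrices with at most $\gamma n_2$ nonzero entries in each row and at most $\gamma n_1$ in each column. The *top list* of a row consists of its $\lfloor\gamma n_2\rfloor$ entries of largest absolute value, and the top list of a column consists of its $\lfloor\gamma n_1\rfloor$ largest. Ties are broken by any fixed rule.

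The operator $F$ sets to zero every entry that lies in the top lists of both its row and its column. Thus $X-F(X)\in\mathcal S_\gamma$ for every $X$. The objective of [26], whose trimming rule comes from [25], is

$$f(L)=\tfrac12\|F(L-Y)\|_F^2 .$$

The algorithms of [26] move along $-P_{T_L}F(L-Y)$ and retract to the manifold. We call a rank-$r$ matrix $L$ *stationary* if this direction vanishes.

### 3.1 Partial observations

Suppose that each entry belongs to the observed set $\Phi$ independently with probability $p$, the matrices $L^*$ and $S^*$ being fixed. The top list of a row or column with $h$ observed entries now consists of the $\lfloor\gamma h\rfloor$ largest of these. The operator $\tilde F$ sets to zero the unobserved entries and the entries lying in both top lists. For $\gamma=0$ we have $\tilde F=P_\Phi$, which gives ordinary least squares for matrix completion.

## 4 Theoretical analysis

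We make the following assumptions.

1. $S^*\in\mathcal S_{\gamma^*}$ and $\gamma\ge\gamma^*$. The nonzero entries of $S^*$ may have any size.
2. $L^*$ has rank $r$ and is $\mu$-incoherent: $\|u_i\|^2\le\mu r/n_1$ and $\|v_j\|^2\le\mu r/n_2$ for all $i,j$.
3. $\rho=(\gamma+\gamma^*)\mu r<1/2$. We write $g=1-2\rho$.

All our results rest on one matrix inequality, which needs less than this. Call $S$ *$\rho$-light* for $L^*$ if

$$\sum_{i:\,S_{ij}\ne0}\|u_i\|^2\le\rho\ \text{ for all }j,\qquad\sum_{j:\,S_{ij}\ne0}\|v_j\|^2\le\rho\ \text{ for all }i.$$

Under the assumptions above, every matrix in $\mathcal S_{\gamma+\gamma^*}$ is $\rho$-light.

**Theorem 1 (Sparse perturbations of any size).** *Let $L^*$ be any matrix of rank $r$. Let $S$ be $\rho$-light for $L^*$, where $\rho<1/2$, and put $g=1-2\rho$. Let $1\le k\le r$, let $\operatorname{rank}L\le k$, and put $N=L-L^*-S$. Then for $0<t\le\sigma_k^*$,*

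$$\Big(\sqrt g-\sqrt\rho\,\frac t{\sigma_k^*}\Big)|S|_t\le\|N\|_F.\tag{3}$$

*Consequently,*

$$\|N\|_F^2\ \ge\ \frac g{18}\sum_j\min\Big\{\sigma_j(L-L^*)^2,\ \frac g2\sigma_k^{*2}\Big\}\ \ge\ \frac{g^2}{36}\min\{\|L-L^*\|_F,\ \sigma_k^*\}^2.\tag{4}$$

**Remark 1.** Take $L$ to be the best rank-$k$ approximation of $L^*+S$. Since $\sigma_j(L-L^*)\ge\sigma_{j+k}^*$, inequality (4) gives

$$\sum_{j>k}\sigma_j(L^*+S)^2\ge\frac{g^2}{36}\sum_{j>k}\sigma_j(L^*)^2 .$$

So a sparse perturbation, however large, reduces the Eckart–Young error of an incoherent matrix by at most a constant factor. The classical spectral bounds for matrix rigidity [13] instead rely on a bound for the size of the changes.

**Theorem 2 (Error bound, fully observed case).** *Under Assumptions 1–3, every $L$ of rank at most $r$ satisfies*

$$\frac g{36}\min\Big\{\|L-L^*\|_F^2,\ \frac g2\sigma_r^{*2}\Big\}\ \le\ f(L)\ \le\ \frac32\|L-L^*\|_F^2 .$$

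*If $L$ has rank $r$, the principal angles $\Theta$ between the column spaces of $L$ and $L^*$ satisfy*

$$\|\sin\Theta\|_F^2\le\frac{72\,f(L)}{g^2\sigma_r^{*2}},$$

*and so do the angles between the row spaces.*

**Remark 2.** Theorem 1 of [26] gives linear convergence for small step sizes when $\gamma>2\gamma^*$, $\|L^{(0)}-L^*\|_F\le a\sigma_r^*$, and $4(\gamma+2\gamma^*)\mu r+4\gamma^*/(\gamma-\gamma^*)+a^2<1/4$. By Theorem 2, the condition on the distance follows from $f(L^{(0)})\le a^2\sigma_r^{*2}/42$, however $L^{(0)}$ was obtained.

**Remark 3.** Theorem 1 also gives a certificate that needs no model for $Y$. Suppose an algorithm returns a $\hat\mu$-incoherent matrix $\hat L$ of rank $r$, with $\hat g=1-4\gamma\hat\mu r>0$. Apply (4) with $\hat L$ in place of $L^*$ and $N=F(L-Y)-F(\hat L-Y)$. Every $L$ of rank at most $r$ with $f(L)\le f(\hat L)$ then satisfies

$$\min\{\|L-\hat L\|_F,\ \sigma_r(\hat L)\}\le17\sqrt{f(\hat L)}\,/\,\hat g .$$

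If the right side is below $\sigma_r(\hat L)$, which can be checked, then every better fit is within that distance of $\hat L$.

**Theorem 3 (Error bound, partially observed case).** *Under Assumptions 1–3, suppose that $p\ge Cg^{-4}\mu^2r^3\log n/m$. With probability at least $1-3n^{-3}$, every $L$ of rank at most $r$ satisfies*

$$\frac1{\sqrt p}\|\tilde F(L-Y)\|_F\ \ge\ \frac{g^{3/2}}{5000}\min\{\|L-L^*\|_F,\ \sqrt p\,\sigma_r^*\}.$$

**Remark 4.** Take $\gamma=\gamma^*=0$, and suppose that $P_\Phi(L^*+N^*)$ is observed, where $\|P_\Phi N^*\|_F<10^{-4}p\,\sigma_r^*$. Any $L$ that fits the data as well as $L^*$ has $\|P_\Phi(L-L^*)\|_F\le2\|P_\Phi N^*\|_F$. Hence unregularized least squares over matrices of rank at most $r$ has a solution, and every solution is within $10^4p^{-1/2}\|P_\Phi N^*\|_F$ of $L^*$.

The next result determines how low a spurious stationary point can lie.

**Theorem 4 (Stationary points, fully observed case).** *Under Assumptions 1–3, let $0<\varepsilon<1$ and $\rho\le\varepsilon^3/200$. The set*

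$$\{L:\ \operatorname{rank}L\le r,\ f(L)\le\tfrac12(1-\varepsilon)^2\sigma_r^{*2}\}$$

*is bounded, consists of matrices of rank exactly $r$, and contains no stationary point other than $L^*$.*

The constant $1/2$ is optimal by Example 2 below. Finally, we add dense noise. The following theorem applies in particular to every global minimizer.

**Theorem 5 (Stability, fully observed case).** *Under Assumptions 1–3, let $Y=L^*+S^*+N^*$. Every $L$ of rank at most $r$ with $f(L)\le f(L^*)$ satisfies*

$$\min\{\|L-L^*\|_F,\ \sigma_r^*\}\le\frac{24}g\|N^*\|_F .$$

*If $N^*$ has independent $N(0,\sigma^2)$ entries, then with probability at least $1-3e^{-n}$ every such $L$ satisfies*

$$\min\{\|L-L^*\|_F,\ \sigma_r^*\}\le\frac{C\sigma}g\sqrt{nr\log n+\gamma n_1n_2\log(e/\gamma)},$$

*even if $S^*$ depends on $N^*$.*

### 4.1 Comparison with previous works

Table 1 compares the results by two criteria.

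1. **Region.** How far from $L^*$ may the candidate be?
2. **Side condition.** What else is imposed on the candidate?

| Work | Region | Side condition |
|---|---|---|
| Yi et al. [25] | near $L^*$ | incoherent factors |
| Zhang and Yang [26], full | within $O(\sigma_r^*)$ | none |
| Zhang and Yang [26], partial | within $O(p\sigma_r^*)$ | none |
| Wei et al. [23], no outliers | within $O(\sqrt p\,\sigma_r^*)$ | none |
| Ge et al. [8] | global | penalty on the rows of the factors |
| Convex estimators [1, 16] | global | bounded entries, nuclear norm penalty |
| Theorems 2 and 3 | global | none |

*Table 1: Candidates covered by each analysis.*

The factor $\sqrt p$ in [23] is the radius of a local estimate. In Theorem 3 it bounds the residual of all distant matrices from below, which a local estimate cannot do. The recent work [10] studies optimality of the true solution in a different nonconvex formulation, with randomly placed errors.

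Theorem 1 also shows that the ill-posedness found in [20] cannot occur near an incoherent decomposition $Y=L^*+S^*$. If $\operatorname{rank}L\le r$, $S\in\mathcal S_\gamma$ and $\|L+S-Y\|_F<g\sigma_r^*/6$, then (4) gives $\|L-L^*\|_F\le6\|L+S-Y\|_F/g$.

The sampling rate in Theorem 3 is higher than the rate of about $\mu r\log n/n$ at which particular algorithms complete a matrix [3, 24]. Those guarantees concern the output of an algorithm, whereas Theorem 3 concerns every low-rank matrix that fits the data.

## 5 Examples

**Example 1 (The threshold $\rho<1/2$).** Let $L^*=I_r\otimes\mathbf 1\mathbf 1^T$, where $\mathbf 1\in\mathbb R^{4q}$, and let $\gamma=\gamma^*=1/(4r)$. Then $\mu=1$ and $\rho=1/2$. Let $L=I_r\otimes ww^T$, where $w$ has $2q$ entries $+1$ followed by $2q$ entries $-1$.

The matrix $L-L^*$ is supported on blocks of size $2q\times2q$ in disjoint rows and columns. Split each block as a $2\times2$ checkerboard. This gives $L-L^*=S^*+S'$ with $S^*,S'\in\mathcal S_\gamma$. For $Y=L^*+S^*$ we get $f(L)=0$, although $L\ne L^*$.

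**Example 2 (The level $\sigma_r^{*2}/2$).** Let $Y=L^*=uu^T$, where $u\in\mathbb R^n$ is a unit vector and $u_1=0$. Let the other coordinates of $u$ be positive, distinct and within a factor 2 of each other. Then $\mu\le8$. Take any $\gamma\in[1/n,1/2]$, so that $\rho$ can be arbitrarily small.

For $M>1$, consider $L=Me_1e_1^T$. The trimmed set is constant near $L$, and its only entry in the first row or column is $(1,1)$. A nearby rank-one matrix has the form

$$L'=\begin{pmatrix}M'&b^T\\c&cb^T/M'\end{pmatrix},\qquad\text{and}\qquad f(L')-f(L)\ge\frac{\|b\|^2+\|c\|^2}2-\frac{\|b\|\|c\|}{M'}\ge0 .$$

So there is an unbounded ray of stationary local minimizers with $f\le\sigma_1^{*2}/2$, even for uncorrupted data. The minimum in Theorem 2 cannot be removed, and the constant $1/2$ in Theorem 4 cannot be raised.

**Example 3 (The factor $\sqrt p$).** Let $Y=L^*=\mathbf 1\mathbf 1^T\in\mathbb R^{n\times n}$, so that $\sigma_1^*=n$, and let $C\log n/n\le p<1/2$. With high probability, each row and column has at most $2pn$ observed entries.

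Let $B$ be the set of columns observed in the first row. Put $x=(M,1,\dots,1)^T$ with $M>1$. Put $y_j=1/M$ for $j\in B$ and $y_j=1$ otherwise. The matrix $L=xy^T$ is wrong on at most $4p^2n^2$ observed entries, by less than 1 on each. Hence

$$p^{-1/2}\|\tilde F(L-Y)\|_F\le2\sqrt p\,\sigma_1^*,$$

while $\|L-L^*\|_F\to\infty$ as $M\to\infty$.

**Example 4 (The Frobenius norm).** Remark 1 has no analogue for individual singular values. Fix a small rational $\alpha>0$. Let $A$ be the $n\times n$ adjacency matrix of an $\alpha n$-regular bipartite graph with second singular value $o(n)$. For $L^*=\mathbf 1\mathbf 1^T$ and $S=-A/\alpha\in\mathcal S_\alpha$, we have $\|L^*\|=n$ but $\|L^*+S\|=o(n)$.

## 6 Conclusion

Whenever $(\gamma+\gamma^*)\mu r<1/2$, the trimmed objective is equivalent to the squared estimation error at all levels below a constant multiple of $\sigma_r^{*2}$, on the whole manifold. In this range it is legitimate to judge an estimate by its objective value, and no incoherence constraint is needed to make the problem well posed.

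We do not claim optimality for the powers of $g$, the sampling rate in Theorem 3, or the dependence on $\gamma$ in Theorem 5. It would be particularly interesting to prove Theorem 3 for $p$ of order $\mu r\log n/m$.

## Appendix

Throughout, $\Delta=L-L^*$.

### A. Proof of Theorems 1 and 2

We use two lemmas, which are proved in Part E.

**Lemma 1.** *Let $S$ be $\rho$-light for $L^*$. Put $H=SS^T(I+SS^T)^{-1}$, $H'=S^TS(I+S^TS)^{-1}$ and $d=\operatorname{tr}H=\operatorname{tr}H'$. Then $\operatorname{tr}(U^THU)\le\rho d$ and $\operatorname{tr}(V^TH'V)\le\rho d$.*

**Lemma 2.** *Let $\|X\|_{(\gamma)}$ be the maximum of $\|P_\Omega X\|_F$ over $|\Omega|\le\gamma n_1n_2$. Under Assumption 1, every $X$ satisfies*

$$\|F(X-S^*)\|_F^2\le\|X\|_F^2+2\|X\|_{(\gamma)}^2\le3\|X\|_F^2 .$$

*Proof of Theorem 1.* The idea is to count the dimension of the kernel of $L$ in the inner product defined by $I+S^TS$, in which the size of $S$ does no harm.

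After dividing all matrices by $t$, we may assume $t=1\le\sigma_k^*$. Then $d=|S|_1^2$. Choose $X\in\mathbb R^{n_2\times(n_2-k)}$ with

$$LX=0,\qquad X^T(I+S^TS)X=I .$$

The matrix $(I+S^TS)^{1/2}X$ has orthonormal columns, so

$$XX^T\preceq(I+S^TS)^{-1}=I-H',\qquad SXX^TS^T\preceq H,\qquad\|X\|\le1 .\tag{5}$$

Let $U_k,\Sigma_k,V_k$ be the leading $k$ singular triples of $L^*$. Taking the trace of the normalization of $X$ gives

$$n_2-k=\|(I-V_kV_k^T)X\|_F^2+\|U^TSX\|_F^2+\|V_k^TX\|_F^2+\|(I-UU^T)SX\|_F^2 .\tag{6}$$

By (5) and Lemma 1, the first term is at most

$$n_2-k-d+\operatorname{tr}(V_k^TH'V_k)\le n_2-k-(1-\rho)d,$$

and the second is at most $\rho d$. For the other two terms, the equation $(L^*+S+N)X=0$ gives

$$V_k^TX=-\Sigma_k^{-1}U_k^T(S+N)X,\qquad(I-UU^T)SX=-(I-UU^T)NX .$$

Since $\sigma_k^*\ge1$, their sum is at most

$$\Big(\frac{\sqrt{\rho d}}{\sigma_k^*}+\|U^TN\|_F\Big)^2+\|(I-UU^T)N\|_F^2\le\Big(\frac{\sqrt{\rho d}}{\sigma_k^*}+\|N\|_F\Big)^2 .$$

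Substituting in (6) yields $(1-2\rho)d\le(\sqrt{\rho d}/\sigma_k^*+\|N\|_F)^2$, which is (3).

For (4), take $t=\sqrt{g/2}\,\sigma_k^*$. Since $\rho<1/2$, inequality (3) gives $|S|_t\le2\|N\|_F/\sqrt g$. As $\Delta=S+N$, the third property in (2) gives $|\Delta|_t\le3\|N\|_F/\sqrt g$. The first property in (2) now gives the first inequality of (4). The second follows from $\sum_j\min\{\sigma_j(\Delta),t\}^2\ge\min\{\|\Delta\|_F,t\}^2$. ∎

*Proof of Theorem 2.* Put $N=F(L-Y)$. Then

$$S=\Delta-N=(L-Y-N)+S^*\in\mathcal S_{\gamma+\gamma^*}\tag{7}$$

is $\rho$-light, and $\|N\|_F^2=2f(L)$. The lower bound follows from the first inequality of (4) with $k=r$. The upper bound is Lemma 2 with $X=\Delta$.

Let $P$ be the orthogonal projection onto the column space of $L$. The sines of the principal angles are the singular values of

$$(I-P)U=-(I-P)\Delta V\Sigma^{-1}.$$

The $j$-th largest is therefore at most $\min\{1,\sigma_j(\Delta)/\sigma_r^*\}$. By (4), $\sum_j\min\{\sigma_j(\Delta),\sigma_r^*\}^2\le72f(L)/g^2$, which proves the claim. Transposition gives the statement for row spaces. ∎

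### B. Proof of Theorem 3

We first show that $L$ is accurate outside a few rows and columns, and then restore these one at a time. A similar division appears in the algorithm of [12]. The use of sign patterns to control unbounded low-rank matrices comes from [19], and the order of restoration follows the usual argument for expander codes [18].

Put

$$\lambda=\mu r,\qquad\alpha=\gamma+\gamma^*,\qquad\varepsilon=g/25,\qquad\beta=\varepsilon/\lambda .$$

Then $2\alpha\lambda=1-g$. The hypothesis on $p$, together with $p\le1$, implies $\beta m\ge1$ and $\lambda/m\le p$. For a set $A$ of rows and a set $B$ of columns, write $z(A,B)=|A|/n_1+|B|/n_2$.

We borrow two results.

**Lemma 3** ([5, Theorem 4.1], in the form of [25, Lemma 9]). *If $p\ge C\mu r\log n/(\varepsilon^2m)$, then with probability at least $1-2n^{-3}$, all $X\in T_{L^*}$ satisfy $\|P_\Phi X\|_F^2\ge(1-\varepsilon)p\|X\|_F^2$.*

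**Lemma 4** (Warren, Pollack and Roy; see [14, Theorem 6.2.1]). *A family of $M$ real polynomials of degree at most 2 in $\ell\ge2$ variables has at most $(100M)^\ell$ sign patterns in $\{-,0,+\}^M$.*

The next two lemmas are proved in Part E.

**Lemma 5.** *With probability at least $1-n^{-3}$, the following statements hold, together with the versions of (a) and (c) for columns.*

*(a) Each row has at most $(1+\varepsilon)pn_2$ observed entries, of which at most $(\gamma^*+\beta)pn_2$ are corrupted.*

*(b) For all $A,B$, with $z=z(A,B)$, we have $|\Phi\cap(A\times B)|\le pn_1n_2(z^2/4+\beta z/2)$.*

*(c) For every matrix $\Delta$ of rank at most $2r$, all but at most $\beta n_1$ rows $i$ satisfy, for every $\tau\ge0$,*

$$\#\{j:|\Delta_{ij}|>\tau\}\le\max\Big\{\beta n_2,\ \frac{1+\varepsilon}p\,\#\{j:(i,j)\in\Phi,\ |\Delta_{ij}|>\tau\}\Big\}.$$

Call $(A,B)$ *admissible* if $z(A,B)\le3\beta$, each row outside $A$ has at most $6\beta pn_2$ observed entries in $B$, and each column outside $B$ has at most $6\beta pn_1$ observed entries in $A$.

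**Lemma 6.** *Assume Lemma 5(b). Every pair with $z\le2\beta$ is contained in an admissible pair. From every admissible pair with $z>0$, one row or column can be removed so that the pair remains admissible.*

Assume the events of Lemmas 3 and 5, and fix $L$. Let $\Omega$ be the set of observed entries that are trimmed or corrupted. By Lemma 5(a), it has at most $(\alpha+2\beta)pn_2$ entries in each row and at most $(\alpha+2\beta)pn_1$ in each column. Put

$$\Psi=\Phi\setminus\Omega,\qquad\delta=p^{-1/2}\|P_\Psi\Delta\|_F,\qquad K=24/g .$$

Then $\delta\le p^{-1/2}\|\tilde F(L-Y)\|_F$. We may assume that $\delta\le g^{3/2}\sqrt p\,\sigma_r^*/5000$, so that

$$9K\delta\le\sqrt{gp}\,\sigma_r^*/20 .\tag{8}$$

It suffices to prove $\|\Delta\|_F\le K\delta$.

For an admissible pair, write $I=A^c$ and $J=B^c$, and let subscripts denote submatrices. Incoherence gives

$$U_I^TU_I\succeq(1-3\varepsilon)I_r,\qquad V_J^TV_J\succeq(1-3\varepsilon)I_r.\tag{9}$$

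Hence $L^*_{IJ}$ has rank $r$ and $\sigma_r(L^*_{IJ})\ge\sigma_r^*/2$.

**Step 1: some admissible pair satisfies $\|\Delta_{IJ}\|_F\le K\delta$.**

By Lemma 6, there is an admissible pair containing the exceptional rows and columns of Lemma 5(c). Put $\alpha'=\alpha+4\beta$. We have

$$(1+\varepsilon)(\alpha+2\beta)n_2\le(\alpha+3\beta)n_2\le\lfloor\alpha'n_2\rfloor .$$

So for $i\in I$ and all $\tau\ge0$,

$$\big(\#\{j:|\Delta_{ij}|>\tau\}-\lfloor\alpha'n_2\rfloor\big)_+\le\frac2p\,\#\{j:(i,j)\in\Psi,\ |\Delta_{ij}|>\tau\}.$$

Integrate against $2\tau\,d\tau$. It follows that the entries of row $i$ of $\Delta$, other than its $\lfloor\alpha'n_2\rfloor$ largest, have sum of squares at most $\frac2p\sum_{j:(i,j)\in\Psi}\Delta_{ij}^2$. The same holds for the columns in $J$.

Now trim the whole matrix $\Delta$ at level $\alpha'$, and write $\Delta=S+N$ with $S\in\mathcal S_{\alpha'}$ the removed part. Every surviving entry is outside the top list of its row or of its column. Therefore $\|N_{IJ}\|_F^2\le4\delta^2$.

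By (9), $S_{IJ}$ is light for $L^*_{IJ}$ with parameter

$$\frac{\alpha'\lambda}{1-3\varepsilon}=\frac{1-g+8\varepsilon}{2(1-3\varepsilon)}\le\frac{1-g/2}2 .$$

Theorem 1 gives $2\delta\ge\frac g{12}\min\{\|\Delta_{IJ}\|_F,\sigma_r^*/2\}$. Since $K\delta<\sigma_r^*/2$, the claim follows.

**Step 2: for any admissible pair, $\|\Delta_{IJ}\|_F\le9K\delta$ implies $\|\Delta_{IJ}\|_F\le K\delta$.**

A tangent vector at $L^*_{IJ}$ can be written as $X=U_IX_1^T+X_2V_J^T$ with $U_I^TX_2=0$. Pad $X_1$ and $X_2$ with zero rows, and put $\bar X=UX_1^T+X_2V^T\in T_{L^*}$. Then $\bar X$ extends $X$, vanishes on $A\times B$, and satisfies $\|\bar X\|_F^2=\|X_1\|_F^2+\|X_2\|_F^2$.

By admissibility and incoherence, the observed entries of $\bar X$ in $I\times B$ have sum of squares at most $6\varepsilon p\|X_2\|_F^2$. Those in $A\times J$ have sum of squares at most $6\varepsilon p\|X_1\|_F^2$. Moreover,

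$$\|P_\Omega\bar X\|_F^2\le2\|P_\Omega(UX_1^T)\|_F^2+2\|P_\Omega(X_2V^T)\|_F^2\le(1-g+4\varepsilon)p\|\bar X\|_F^2 .$$

Subtracting these amounts from the bound of Lemma 3 gives

$$\|P_{\Psi\cap(I\times J)}X\|_F^2\ge(g-11\varepsilon)p\|\bar X\|_F^2\ge\frac{gp}2\|X\|_F^2 .$$

Let $h=\|\Delta_{IJ}\|_F$, and let $w$ be the Frobenius norm of the normal component of $\Delta_{IJ}$. By (1) and (8), $w\le2h^2/\sigma_r^*\le\sqrt{gp}\,h/10$. Hence

$$\sqrt p\,\delta\ge\sqrt{gp/2}\,(h-w)-w\ge\sqrt{gp/2}\,h-2w\ge\sqrt{gp}\,h/2 .$$

So $h\le2\delta/\sqrt g\le K\delta$.

**Step 3: restoring one row or column.**

Let $(A,B)$ be admissible, with $z>0$ and $h=\|\Delta_{IJ}\|_F\le K\delta$. By symmetry, suppose that Lemma 6 removes a row $i$ from $A$. This row has at most $6\beta pn_2$ observed entries in $B$.

Let $U_I^+$ be the pseudoinverse of $U_I$, and put

$$E=U_I^+\Delta_{IJ},\qquad W=\Sigma^{-1}U_I^+L_{IJ}=V_J^T+\Sigma^{-1}E .$$

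By (8) and (9), $\|E\|\le2h$ and $\|\Sigma^{-1}E\|\le\sqrt p/10$. So $W$ has rank $r$. Its rows lie in the row space of $L_{\cdot J}$, which has dimension at most $r$, and therefore they span it. Thus $L_{iJ}=(u_i^T\Sigma+\xi^T)W$ for some $\xi\in\mathbb R^r$, that is,

$$\Delta_{iJ}=\xi^TW+u_i^TE .\tag{10}$$

Let $J_i=\{j\in J:(i,j)\in\Psi\}$. Apply Lemma 3 to $e_i(V\xi)^T$, and discard the at most $(\alpha+8\beta)pn_2$ observed entries of row $i$ outside $J_i$. This gives

$$\|V_{J_i}\xi\|^2\ge(1-9\varepsilon-\alpha\lambda)\,p\|\xi\|^2\ge\frac p2\|\xi\|^2 .$$

Restrict (10) to $J_i$ and use $\|u_i\|\le\sqrt p$. We obtain

$$\sqrt p\,\delta\ge\Big(\frac1{\sqrt2}-\frac1{10}\Big)\sqrt p\,\|\xi\|-2\sqrt p\,h,$$

so $\|\xi\|\le2\delta+4h$. By (10) again, $\|\Delta_{iJ}\|\le1.1\|\xi\|+2h\le3\delta+7h$.

The error on $(I\cup\{i\})\times J$ is thus at most $3\delta+8h\le9K\delta$. Step 2 reduces this bound to $K\delta$, so errors do not accumulate. Starting from Step 1 and repeating until $A$ and $B$ are empty, we get $\|\Delta\|_F\le K\delta$. ∎

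### C. Proof of Theorem 4

Normalize $\sigma_r^*=1$, and let $L$ belong to the set in the theorem. Define $N$ and $S$ as in (7), and put $s=\|S\|_F$. Then $\|N\|_F\le1-\varepsilon$.

Since $\sqrt{1-2\rho}-\sqrt\rho\ge1-\varepsilon/2$, inequality (3) with $t=1$ gives $|S|_1\le1-\varepsilon/2$. The second property in (2) then gives

$$s\le\sqrt{2/\varepsilon}.\tag{11}$$

So the set is bounded.

The Cauchy–Schwarz inequality, applied to each column and each row of $S$, gives $\|U^TS\|_F\le\sqrt\rho\,s$ and $\|SV\|_F\le\sqrt\rho\,s$. Hence

$$\sigma_r(L)\ge\sigma_r(U^TLV)\ge1-\|N\|_F-\sqrt\rho\,s\ge0.9\,\varepsilon,$$

and $L$ has rank $r$.

Suppose now that $L$ is stationary. Let $P$ and $Q$ be the orthogonal projections onto its column and row spaces, so that $PN=0$ and $NQ=0$. Put $x=\|(I-P)U\|_F$ and $y=\|(I-Q)V\|_F$.

From $L(I-Q)=0$ we get $L^*(I-Q)=-S(I-Q)-(I-P)N$. Multiplying by $U^T$ gives

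$$y\le\|L^*(I-Q)\|_F\le\sqrt\rho\,s+(1-\varepsilon)x .\tag{12}$$

Symmetrically, $x\le\sqrt\rho\,s+(1-\varepsilon)y$. Therefore $x+y\le2\sqrt\rho\,s/\varepsilon$.

Next, $\Delta Q=SQ$ and $\Delta(I-Q)=-L^*(I-Q)$. The two row spaces have the same dimension, so $\|(I-VV^T)Q\|_F=y$, and hence $\|SQ\|_F\le\sqrt\rho\,s+sy$. Together with (11) and (12), this gives

$$\|\Delta\|_F\le2\sqrt\rho\,s+\sqrt{2/\varepsilon}\,(x+y)\le5\sqrt{\rho/\varepsilon^3}\;s .$$

Finally, Lemma 2 gives $s\le\|\Delta\|_F+\|N\|_F\le(1+\sqrt3)\|\Delta\|_F$. Since $5(1+\sqrt3)<\sqrt{200}$, we conclude that $\Delta=0$. ∎

### D. Proof of Theorem 5

Let $\Omega$ be the union of the support of $S^*$ and the set trimmed from $L-Y$. Put $Z=P_{\Omega^c}\Delta$. Theorem 1 with $S=P_\Omega\Delta$ gives

$$\min\{\|\Delta\|_F,\sigma_r^*\}\le6\|Z\|_F/g .$$

So we may assume $Z\neq0$, and it remains to bound $\|Z\|_F$. By Lemma 2,

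$$\|P_{\Omega^c}(\Delta-N^*)\|_F^2\le2f(L)\le2f(L^*)\le\|N^*\|_F^2+2\|N^*\|_{(\gamma)}^2 .$$

Expand the left side and use $\|P_\Omega N^*\|_F^2\le2\|N^*\|_{(\gamma)}^2$. We get $\|Z\|_F^2\le2\langle Z,N^*\rangle+4\|N^*\|_{(\gamma)}^2$, and hence

$$\|Z\|_F\le2|\langle Z_0,N^*\rangle|+2\|N^*\|_{(\gamma)},\qquad Z_0=Z/\|Z\|_F .\tag{13}$$

The right side is at most $4\|N^*\|_F$, which proves the first statement.

For Gaussian noise, put $D=nr\log n+\gamma n_1n_2\log(e/\gamma)$. There are at most $(e/\gamma)^{\gamma n_1n_2}$ sets of at most $\gamma n_1n_2$ entries. Gaussian concentration and a union bound give $\|N^*\|_{(\gamma)}\le C\sigma\sqrt D$ with probability at least $1-e^{-n}$. With the same probability, $\|N^*\|_F\le3\sigma n$.

We have $Z_0=P_{\Omega^c}(X_1X_2^T)$ for some factors with $2r$ columns. Round each entry of $Z_0$ down to a multiple of $n^{-2}$, and call the result $Z_1$. Then $\|Z_0-Z_1\|_F\le1/n$ and $\|Z_1\|_F\le2$.

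The matrix $Z_1$ is determined by $\Omega$ and by the signs of the polynomials $(X_1X_2^T)_{ij}-\ell/n^2$, for integers $|\ell|\le n^2$. These are at most $3n^4$ quadratics in at most $4nr$ variables. By Lemma 4, $Z_1$ belongs to a deterministic family of at most $e^{CD}$ matrices.

With probability at least $1-e^{-n}$, every member of this family satisfies $|\langle Z_1,N^*\rangle|\le C\sigma\sqrt D$. Then $|\langle Z_0,N^*\rangle|\le C\sigma\sqrt D+3\sigma$, and (13) completes the proof. ∎

### E. Proof of Lemmas

**Proof of Lemma 1.** We use the formula for the expected projection under determinantal sampling [7, 15], and include its proof.

For a set $J$ of columns, let $S_J$ be the corresponding submatrix and $P_J$ the orthogonal projection onto its range. Put

$$\pi(J)=\det(S_J^TS_J)/\det(I+S^TS),$$

where the empty determinant is 1. The principal minors of a square matrix $G$ sum to $\det(I+G)$, so $\pi$ is a probability distribution.

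For a unit vector $x$, the matrix determinant lemma gives

$$\det\big(S_J^T(I-xx^T)S_J\big)=\det(S_J^TS_J)\,(1-x^TP_Jx).$$

Both sides vanish if the columns of $S_J$ are dependent. Summed over $J$, the left side becomes

$$\det(I+S^TS-S^Txx^TS)=\det(I+S^TS)\,(1-x^THx).$$

Since $x$ is arbitrary, $H=\sum_J\pi(J)P_J$.

If $\pi(J)>0$, then $\operatorname{tr}P_J=|J|$. Also, $P_J$ is dominated by the coordinate projection onto the union of the supports of the columns in $J$. Since $S$ is $\rho$-light,

$$\operatorname{tr}(U^TP_JU)\le\sum_{j\in J}\ \sum_{i:\,S_{ij}\ne0}\|u_i\|^2\le\rho|J|=\rho\operatorname{tr}P_J .$$

Averaging over $\pi$ proves the first inequality. The second follows by transposition. ∎

**Proof of Lemma 2.** The uncorrupted entries contribute at most $\|X\|_F^2$. A corrupted entry that survives is outside the top list of its row or of its column.

Suppose a row of $X-S^*$ has $h$ corrupted entries outside its top list. The length of the list is at least the number of corrupted entries in the row. So the list contains at least $h$ uncorrupted entries, each at least as large in absolute value as those $h$ corrupted ones.

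The top lists of all rows contain at most $\gamma n_1n_2$ entries. Hence the corrupted entries outside these lists contribute at most $\|X\|_{(\gamma)}^2$. The same argument applies to columns. ∎

**Proof of Lemma 5.** (a) By the Chernoff bound and $\gamma^*\le1/\lambda$, each of the at most $4n$ inequalities fails with probability at most $\exp(-\varepsilon^2pm/(3\lambda))$.

(b) Let $G$ be the indicator matrix of $\Phi$. By the matrix Bernstein inequality,

$$\|G-p\mathbf 1\mathbf 1^T\|\le\beta p\sqrt{n_1n_2},$$

except with probability at most $2n\exp(-\beta^2pm/3)$. Test this matrix against the indicators of $A$ and $B$. With $x=|A|/n_1$ and $y=|B|/n_2$, we get $|\Phi\cap(A\times B)|\le pn_1n_2(xy+\beta\sqrt{xy})$. Now use $\sqrt{xy}\le z/2$.

(c) Consider the sets $E=\{(i,j):|\Delta_{ij}|>\tau_i\}$, where $\operatorname{rank}\Delta\le2r$ and $\tau_1,\dots,\tau_{n_1}\ge0$. Writing $\Delta$ as a product of two factors, each such set is determined by the signs of the $2n_1n_2$ quadratics $\Delta_{ij}\pm\tau_i$ in at most $5nr$ variables. By Lemma 4, there are at most $(200n^2)^{5nr}$ such sets.

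Fix one, and let $E_i$ be its part in row $i$. Call the row *bad* if $|E_i|>\beta n_2$ and $|E_i\cap\Phi|<p|E_i|/(1+\varepsilon)$. The rows are bad independently, each with probability at most $\exp(-\varepsilon^2\beta pn_2/8)$. So the probability that some $E$ has more than $\beta n_1$ bad rows is at most

$$(200n^2)^{5nr}\,2^{n_1}\exp(-\varepsilon^2\beta^2pn_1n_2/8).$$

If (c) fails for some $\Delta$, then choosing a violating threshold $\tau_i$ in each violating row produces such an $E$. Columns are treated in the same way.

Since $n_1n_2=nm$ and $\varepsilon^2\beta^2=g^4/(25^4\mu^2r^2)$, the hypothesis on $p$ makes the sum of all these probabilities at most $n^{-3}$. ∎

**Proof of Lemma 6.** Start from a pair with $z\le2\beta$. While some row outside $A$ or column outside $B$ violates the degree condition, add it to the pair. Each addition raises $|\Phi\cap(A\times B)|$ by more than $6\beta pn_1n_2$ times the increase in $z$.

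Suppose that $z$ exceeds $3\beta$ at some point. When it first does so, $z\le3\beta+1/m\le4\beta$ and $|\Phi\cap(A\times B)|>6\beta^2pn_1n_2$. This contradicts Lemma 5(b). So the process stops at an admissible pair.

Now let $(A,B)$ be admissible with $z>0$. Suppose that every row in $A$ has more than $6\beta pn_2$ observed entries in $B$, and every column in $B$ has more than $6\beta pn_1$ observed entries in $A$. Then $2|\Phi\cap(A\times B)|>6\beta z\,pn_1n_2$. But Lemma 5(b) bounds the left side by $2.5\,\beta z\,pn_1n_2$. So some row of $A$ or column of $B$ satisfies the degree condition, and removing it preserves admissibility. ∎

## References

[1] A. Agarwal, S. Negahban, and M. J. Wainwright. Noisy matrix decomposition via convex relaxation: optimal rates in high dimensions. *Annals of Statistics*, 40, 2012.

[2] H. Cai, J.-F. Cai, and K. Wei. Accelerated alternating projections for robust principal component analysis. *JMLR*, 20, 2019.

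[3] J.-F. Cai, X. Lu, and J. You. Near-optimal nonconvex matrix completion. arXiv:2609.17048, 2026.

[4] E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *Journal of the ACM*, 58, 2011.

[5] E. J. Candès and B. Recht. Exact matrix completion via convex optimization. *Foundations of Computational Mathematics*, 9, 2009.

[6] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky. Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 21, 2011.

[7] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

[8] R. Ge, C. Jin, and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.

[9] N. Gillis and F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM Journal on Matrix Analysis and Applications*, 32, 2011.

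[10] P. Gong, L. Lai, and J. Ma. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333, 2026.

[11] D. Hsu, S. M. Kakade, and T. Zhang. Robust matrix decomposition with sparse corruptions. *IEEE Transactions on Information Theory*, 57, 2011.

[12] J. A. Kelner, J. Li, A. Liu, A. Sidford, and K. Tian. Matrix completion in almost-verification time. *FOCS*, 2023.

[13] S. V. Lokam. Spectral methods for matrix rigidity with applications to size–depth trade-offs and communication complexity. *Journal of Computer and System Sciences*, 63, 2001.

[14] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[15] M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

[16] S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR*, 13, 2012.

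[17] P. Netrapalli, U. N. Niranjan, S. Sanghavi, A. Anandkumar, and P. Jain. Non-convex robust PCA. *NIPS*, 2014.

[18] M. Sipser and D. A. Spielman. Expander codes. *IEEE Transactions on Information Theory*, 42, 1996.

[19] N. Srebro, N. Alon, and T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NIPS*, 2004.

[20] J. Tanner, A. Thompson, and S. Vary. Matrix rigidity and the ill-posedness of robust PCA and matrix completion. *SIAM Journal on Mathematics of Data Science*, 1, 2019.

[21] J. Tanner and S. Vary. Compressed sensing of low-rank plus sparse matrices. *Applied and Computational Harmonic Analysis*, 64, 2023.

[22] T. Tong, C. Ma, and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *JMLR*, 22, 2021.

[23] K. Wei, J.-F. Cai, T. F. Chan, and S. Leung. Guarantees of Riemannian optimization for low rank matrix completion. *Inverse Problems and Imaging*, 14, 2020.

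[24] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu, and B. Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

[25] X. Yi, D. Park, Y. Chen, and C. Caramanis. Fast algorithms for robust PCA via gradient descent. *NIPS*, 2016.

[26] T. Zhang and Y. Yang. Robust PCA by manifold optimization. arXiv:1708.00257, 2017.
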